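# Universal Gambling Schemes and a Strict Hierarchy of Doubling Goals

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $K(x)$ be the prefix complexity of a binary string $x$ of length $\ell(x)$, and let $D(x)=\max\{0,\ell(x)-K(x)\}$. Cover exhibited a gambling scheme that, up to a constant factor, doubles its capital at least $D(x)$ times on every $x$. The scheme is not recursive. We determine how the computing power required depends on the number of doublings demanded.

A *goal* is a computable function $\varphi$ with $\varphi(0)=0$ and increments $0$ or $1$. A scheme *meets* $\varphi$ if its capital is at least a positive constant times $2^{\varphi(D(x))}$ for all $x$. It will be shown that, for goals $\varphi$ and $\psi$, the following are equivalent:

1) Every oracle that computes a scheme meeting $\varphi$ also computes a scheme meeting $\psi$.

2) $\psi\le\varphi+O(1)$.

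More generally, a set of goals is the set that can be met with some oracle if and only if it is an ideal. It follows that a goal requires an oracle of PA degree exactly when it gives up only boundedly many of Cover's doublings. At the other extreme, some oracle computes a scheme whose capital tends to infinity on every sequence that is not Martin-Löf random, yet computes no scheme meeting any unbounded goal.

## 1. Introduction

Cover [2, Theorem 12] showed that each bit by which a string can be compressed is worth one doubling of capital to a single universal gambler. He observed that his gambler is not recursive and attributed this to the goal itself. This invites a trade. Suppose we ask for half of the doublings, or for all but logarithmically many. Does the task become easier? Or can a computation that consults a gambler with the weaker guarantee recover some of the doublings that were given up?

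The two ends of this range have been studied. Franklin, Stephan and Yu [4] showed that every oracle of PA degree computes a martingale majorizing the optimal enumerable supermartingale. Greenberg, Miller and Nies [5] proved the converse, and their argument applies to Cover's goal. At the lower end one asks only for unbounded winnings on each nonrandom sequence. The oracles that suffice form the class High(CR, MLR) of [4]; see Bienvenu and Miller [1]. Whether they all have PA degree was left open in [5], and Liu [6] proved that they do not. He majorizes infinitely many members of a sequence of bounded martingales, which by itself gives no computable relation between compression and capital. We know of no earlier result separating two unbounded goals.

We shall find that no unbounded number of doublings can be recovered in general, however slowly that number grows. Indeed, the only general implications among goals are the trivial ones: a constant factor may be ignored, a larger goal implies a smaller one, and two schemes may be averaged (Theorem 6). This contains Liu's separation of High(CR, MLR) from the PA degrees, and it places a strictly increasing family of classes between the two. By contrast, the corresponding hierarchy collapses when the doublings given up are counted as a function of the length of the string (Theorem 2).

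The main work is in Section 4, which involves no computability. Roughly, it shows that a continuous way of turning one scheme into another cannot multiply winnings by more than a fixed factor.

## 2. Preliminaries

For $\omega\in\{0,1\}^\infty$, let $\omega(n)$ denote its first $n$ terms. Write $y\sqsubseteq x$ if $y$ is a prefix of $x$, and $\Lambda$ for the empty string. Let $[x]$ be the set of infinite extensions of $x$, and let $[A]=\bigcup_{x\in A}[x]$. Let $\lambda$ be the fair coin measure. Integrals are with respect to $\lambda$, and logarithms are to base 2.

**Definition:** A *scheme* is a function $S:\{0,1\}^*\to[0,\infty)$ such that

$$S(\Lambda)=1,\qquad S(x)=\tfrac12S(x0)+\tfrac12S(x1).\tag{1}$$

These are the capital functions of sequential betting at even odds [2, Theorem 1]. The *measure of* $S$ is the probability measure $\nu$ with $\nu[x]=2^{-\ell(x)}S(x)$. An oracle $Z$ *computes* $S$ if it computes $S(x)$ to any requested accuracy.

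We write $K$ for prefix complexity, which is denoted by $C$ in [2]. Put

$$D(x)=\max\{0,\ell(x)-K(x)\},\qquad D^*(\omega)=\sup_nD(\omega(n)).$$

By the Levin–Schnorr theorem [3], $\omega$ is nonrandom in the sense of Martin-Löf if and only if $D^*(\omega)=\infty$. Since $2^{D^*(\omega)}\le1+\sum_n2^{n-K(\omega(n))}$, the Kraft inequality gives

$$\int2^{D^*}\le2.\tag{2}$$

**Definition:** A *goal* is a computable function $\varphi:\mathbb N\to\mathbb N$ with $\varphi(0)=0$ and $\varphi(d+1)-\varphi(d)\in\{0,1\}$ for all $d$. It is *proper* if $d-\varphi(d)\to\infty$. A scheme $S$ *meets* $\varphi$ if, for some $\gamma>0$,

$$S(x)\ge\gamma\,2^{\varphi(D(x))}\quad\text{for all }x\in\{0,1\}^*.\tag{3}$$

The condition on increments says that the doublings kept, $\varphi(d)$, and the doublings given up, $d-\varphi(d)$, are both nondecreasing. Cover's scheme, played with half of the capital held in reserve, meets the goal $\varphi(d)=d$.

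**Definition:** A nonempty set $I$ of goals is an *ideal* if it is closed under pointwise maximum and contains every goal $\psi$ such that $\psi\le\varphi+O(1)$ for some $\varphi\in I$.

Let $I(Z)$ be the set of goals met by schemes that $Z$ computes. This set is an ideal. The scheme $S\equiv1$ meets the zero goal, and the average of two schemes meets the maximum of their goals.

Let $\mathcal M$ be the set of finite nonnegative Borel measures on $\{0,1\}^\infty$, and let $\|\mu\|$ denote total mass. We identify a nonnegative integrable function $h$ with the measure of density $h$, so that $h[x]=\int_{[x]}h$.

Convergence in $\mathcal M$ will always mean weak convergence, that is, $\mu_n[x]\to\mu[x]$ for every $x$. This topology is metrizable, and closed sets of bounded mass are compact. Sums, inequalities between measures, and total mass all pass to the limit. A *step function* is a nonnegative rational-valued function of finitely many coordinates. Step functions are dense in $\mathcal M$.

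**Definition:** For a proper goal $\varphi$ and $B>0$, let $\mathcal H(\varphi,B)$ be the set of $\mu\in\mathcal M$ such that

$$\mu(E)\le B\,2^{\varphi(d)-d}\quad\text{for all }d\text{ and all clopen }E\text{ with }\lambda(E)\le2^{-d}.\tag{4}$$

Let $\mathcal H(\varphi)=\bigcup_B\mathcal H(\varphi,B)$.

Each $\mathcal H(\varphi,B)$ is compact and is closed under passing to a smaller measure. The class $\mathcal H(\varphi)$ contains all bounded nonnegative measurable functions, and it is closed under sums and positive multiples.

By outer regularity, Eq. (4) extends to Borel sets with $\lambda(E)<2^{-d}$. Since $\varphi$ is proper, every member of $\mathcal H(\varphi,B)$ therefore has a density $h$. By continuity, Eq. (4) then also holds for Borel sets with $\lambda(E)=2^{-d}$. The set $\{h>B2^{\varphi(d)}\}$ has measure less than $2^{-d}$, since a subset of measure exactly $2^{-d}$ would violate Eq. (4). Hence

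$$\big\|(h-B2^{\varphi(d)})^+\big\|\le B\,2^{\varphi(d)-d}\quad\text{for all }h\in\mathcal H(\varphi,B)\text{ and all }d.\tag{5}$$

## 3. Two consequences of earlier work

The results of this section follow readily from [4] and [5]. They fix the setting for the main theorem, whose proof does not use them.

Call $\omega$ *diagonal* if, for each $i$, the bit $\omega_i$ differs from the output of the $i$th program on input $i$ whenever that program halts. An oracle has *PA degree* if it computes a diagonal sequence.

**Theorem 1.** *An oracle computes a scheme meeting the goal $\varphi(d)=d$ if and only if it has PA degree.*

**Proof:** Every PA degree computes a martingale majorizing the optimal enumerable supermartingale ([4]; see [5, Proposition 1.3]). Such a martingale majorizes a positive multiple of the enumerable martingale $2^{\ell(x)}\int_{[x]}2^{D^*}$, which is at least $2^{D(x)}$. Normalizing gives the required scheme.

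For the converse we follow [5, Proposition 2.8]. Let $T_s$ be the set of strings of length $s$ that are not seen to violate diagonality within $s$ steps. If $i$ enters the halting set at stage $s$, let $x^i$ be the first string of $T_s$. Then $K(x^i)\le i+O(1)$. So if $Z$ computes a scheme meeting the goal, its measure satisfies $\nu[x^i]\ge\gamma'2^{-i}$ for a fixed rational $\gamma'>0$.

If $\nu$ has a diagonal atom, then $Z$ computes that atom. Otherwise König's lemma gives, for each $i$, an $s$ such that $\nu[x]<\gamma'2^{-i}$ for all $x\in T_s$. The oracle can find such an $s$, and $i$ cannot enter the halting set after stage $s$. Thus $Z$ computes the halting set, and so has PA degree. ∎

**Theorem 2.** *Suppose $Z$ computes a scheme that is unbounded on every nonrandom sequence. Then for every computable, nondecreasing, unbounded $\alpha:\mathbb N\to\mathbb N$, the oracle $Z$ computes a scheme with*

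$$S(x)\ge\tfrac12\,2^{\ell(x)-K(x)-\alpha(\ell(x))}\quad\text{for all }x.\tag{6}$$

**Proof:** By [5, Sections 4 and 5], every such oracle computes an integer function $F\le K$ with $\sum_y2^{-F(y)}\le1$. Put

$$\mu=\lambda+\sum_y2^{-F(y)-\alpha(\ell(y))}\,\lambda(\,\cdot\mid[y]).$$

The terms with $\ell(y)\ge n$ have total mass at most $2^{-\alpha(n)}$, so $Z$ computes $\mu$. Since $\|\mu\|\le2$, the scheme $S(x)=2^{\ell(x)}\mu[x]/\|\mu\|$ satisfies Eq. (6). ∎

**Remark:** Thus a purely qualitative guarantee can be improved by computation to within $\alpha(\ell(x))+1$ doublings of Cover's bound. One might expect the same with a loss of $\alpha(D(x))$. We shall show that, on that scale, not even the slowest unbounded goal can be reached in general.

## 4. Guarantees and weak limits

Fix a proper goal $\varphi$ and write $\mathcal H=\mathcal H(\varphi)$. Think of a machine that reads one measure and produces another. Informally, $h\vdash v$ will mean that placing the mass $h$ in the input forces the output to be at least $v$.

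**Definition:** A *guarantee relation* is a relation $h\vdash v$, between members $h$ of $\mathcal H$ and bounded nonnegative measurable functions $v$, with the following properties:

(i) $0\vdash0$. If $h\vdash v$, $h\le h'\in\mathcal H$ and $0\le v'\le v$, then $h'\vdash v'$.

(ii) If $h\vdash v$ and $h\vdash v'$, then $h\vdash\max(v,v')$.

(iii) If $h_n\vdash v_n$, $h_n\to h\in\mathcal H$ and $v_n\to v$ with $v$ bounded, then $h\vdash v$.

Throughout this section we fix a guarantee relation, positive numbers $B,\varepsilon,L$ and an integer $j\ge1$. We assume that

$$\begin{gathered}\text{for every clopen }E\text{ with }\lambda(E)\le2^{-j}\text{ there is an }h_E\in\mathcal H(\varphi,B)\\ \text{such that }\|h_E\|\le\varepsilon\text{ and }h_E\vdash L\,1_E.\end{gathered}\tag{7}$$

Put $M=B2^{\varphi(j)}$. By Eq. (5), the inputs $h_E$ have little mass above height $M$, while the outputs have height $L$. We shall show that if $L$ is much larger than $M$, then an input of small mass forces an output of mass greater than 1.

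Covering the space by $2^j$ sets $E$ and adding the $h_E$ could cost $2^j\varepsilon$, which is far too much. Moreover, $h_E$ may depend on $E$ in an arbitrary way. The first step is to replace this family by a common part and separate contributions of bounded total mass, one for each cylinder.

**Theorem 3.** *Assume Eq. (7). There are constants $B'$ and $N$ such that, for every $n$, there exist $u,w\in\mathcal H(\varphi,B')$ and functions $H_x$, $x\in\{0,1\}^n$, satisfying*

$$\|u\|\le3\varepsilon,\qquad\|w\|\le2M,\qquad0\le H_x\le w,\qquad u+H_x\vdash\tfrac L2\,1_{[x]},\tag{8}$$

*and $\sum_x\|H_x\|\le N$.*

**Proof:** We use iterated weak limits and a telescoping sum of squared norms, a familiar device in Banach space theory.

Let $k=2^j$. By Eq. (5) and the properness of $\varphi$, there is an $M'\ge M$ such that every $h\in\mathcal H(\varphi,B)$ satisfies

$$\|(h-M)^+\|\le M/k,\qquad\|(h-M')^+\|\le\varepsilon/k.\tag{9}$$

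Fix $n$, and list the strings of length $n$ as $x^1,\dots,x^T$. For $m\ge n$, let $R_m$ be the event $\omega_{m+1}=\dots=\omega_{m+j}=0$. Note that $1_{R_m}f\to f/k$ as $m\to\infty$, for every step function $f$. For $m_1,\dots,m_T\ge n$, the set

$$E=\bigcup_{i=1}^T\big([x^i]\cap R_{m_i}\big)$$

has measure $1/k$. Define three functions, each depending on $(m_1,\dots,m_T)$, by

$$g_T=\min(h_E,M'),\qquad r_T=(h_E-M')^+,\qquad s_T=(h_E-M)^+.$$

Let $\operatorname{Lim}$ denote the limit along a fixed nonprincipal ultrafilter on $\mathbb N$. In a compact metrizable space this limit exists and is the limit of a subsequence. Applying this to pairs $(h,v)$ shows that (iii) holds for the ultrafilter limits taken below.

For $i=T,\dots,1$, define functions depending on $(m_1,\dots,m_{i-1})$ by

$$g_{i-1}=\operatorname{Lim}_{m_i}g_i,\qquad r_{i-1}=\operatorname{Lim}_{m_i}r_i,\qquad s_{i-1}=\operatorname{Lim}_{m_i}s_i.$$

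They all lie in $\mathcal H(\varphi,B)$. The following inequalities hold for $i=T$ and pass to the limit, so they hold for all $i$:

$$g_i\le M',\qquad g_i\le M+s_i,\qquad\|g_i\|\le\varepsilon,\qquad\|r_i\|\le\varepsilon/k,\qquad\|s_i\|\le M/k.\tag{10}$$

By (i), $g_T+r_T=h_E\vdash L\,1_{[x^i]\cap R_{m_i}}$. The right side does not depend on $m_{i+1},\dots,m_T$. Hence (iii) gives

$$g_i+r_i\vdash L\,1_{[x^i]\cap R_{m_i}},\qquad1\le i\le T.\tag{11}$$

Put $\Delta_i=g_i-g_{i-1}$. The $g_i$ are uniformly bounded, and $g_{i-1}$ can be approximated in $L^1$ by step functions. Therefore $\operatorname{Lim}_{m_i}\int g_ig_{i-1}=\int g_{i-1}^2$, and so

$$\operatorname{Lim}_{m_i}\int\Delta_i^2=\operatorname{Lim}_{m_i}\int g_i^2-\int g_{i-1}^2.$$

Let $a_i=\operatorname{Lim}_{m_1}\cdots\operatorname{Lim}_{m_i}\int\Delta_i^2$, where the innermost limit is taken first. The sum of these numbers telescopes, giving

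$$\sum_{i=1}^Ta_i\le(M')^2.\tag{12}$$

Now fix $i$ and $m_1,\dots,m_{i-1}$, and try $k$ values $l_1,\dots,l_k$ of $m_i$. A superscript $(t)$ indicates the choice $m_i=l_t$. Put

$$G=\max_{t\le k}\big(\Delta_i^{(t)}-\varepsilon\big)^+.$$

From Eq. (10) and the inequality $(z-\varepsilon)^+\le z^2/\varepsilon$, we have

$$G\le M',\qquad G\le M+\sum_ts_i^{(t)},\qquad\|G\|\le\frac1\varepsilon\sum_t\int\big(\Delta_i^{(t)}\big)^2.\tag{13}$$

Also $g_i^{(t)}\le g_{i-1}+\varepsilon+G$ for every $t$. So Eq. (11), with (i) and (ii), yields

$$g_{i-1}+\varepsilon+G+\sum_tr_i^{(t)}\ \vdash\ L\,1_{[x^i]}\Big(1-\prod_t\big(1-1_{R_{l_t}}\big)\Big).\tag{14}$$

Apply $\operatorname{Lim}_{m_1}\cdots\operatorname{Lim}_{m_{i-1}}\operatorname{Lim}_{l_1}\cdots\operatorname{Lim}_{l_k}$ to Eqs. (13) and (14), and let $H_{x^i}$ be the limit of $G$. The limits of $g_{i-1}$, $r_i^{(t)}$ and $s_i^{(t)}$ are $g_0$, $r_0$ and $s_0$, which do not depend on $i$. The right side of Eq. (14) has the limit

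$$L\big(1-(1-1/k)^k\big)1_{[x^i]}\ \ge\ \tfrac L2\,1_{[x^i]}.$$

Thus Eq. (8) holds with

$$u=g_0+\varepsilon+kr_0,\qquad w=M+ks_0,\qquad B'=(k+1)B+\varepsilon+M.$$

Finally, $\|H_{x^i}\|\le ka_i/\varepsilon$. By Eq. (12) we may take $N=k(M')^2/\varepsilon$. Neither $B'$ nor $N$ depends on $n$. ∎

The constant $N$ may be enormous. The next theorem uses only that it is finite.

**Theorem 4.** *Assume Eq. (7). For every $\beta\in(0,1]$ there is an $h\in\mathcal H$ such that*

$$\|h\|\le4\varepsilon+2\beta M\qquad\text{and}\qquad h\vdash\beta L/2,\tag{15}$$

*where $\beta L/2$ denotes the constant function.*

**Proof:** We first make the contributions of neighboring cylinders nearly disjoint. We then keep a random fraction $\beta$ of them.

Call $(u,w,(H_x)_{x\in\{0,1\}^n})$ a *system of order $n$* if $u,w\in\mathcal H(\varphi,B')$ and Eq. (8) holds. Its *cost* is $\sum_x\|H_x\|$. Let $\kappa_n$ be the infimum of the costs of systems of order $n$. By Theorem 3, $\kappa_n\le N$.

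Given a system of order $n$, and $m<n$, put

$$\bar H_y=\max_{x\sqsupseteq y}H_x,\qquad y\in\{0,1\}^m.$$

By (i) and (ii), these functions form a system of order $m$ with the same $u$ and $w$. Its cost is no greater, so $\kappa_m\le\kappa_n$. We may therefore fix an $m$ such that $\kappa_n<\kappa_m+\varepsilon$ for all $n$.

For each $n>m$, choose a system $(u_n,w_n,(H_x))$ of order $n$ with cost less than $\kappa_m+\varepsilon$. Define its overlap by

$$o_n=\sum_{y\in\{0,1\}^m}\Big(\sum_{x\sqsupseteq y}H_x-\bar H_y\Big).$$

Each term in parentheses is nonnegative, $\bar H_y\le w_n$, and $\sum_y\|\bar H_y\|\ge\kappa_m$. Consequently,

$$\|o_n\|<\varepsilon,\qquad\sum_{x\sqsupseteq y}H_x\le w_n+o_n\quad\text{for every }y\in\{0,1\}^m.\tag{16}$$

Call $x\in\{0,1\}^n$ *light* if $\|H_x\|\le2^{-n/2}$. The cylinders of the other strings have total measure at most $(N+\varepsilon)2^{-n/2}$. Form a random set $A_n$ by including each light string independently with probability $\beta$. For $y\in\{0,1\}^m$ and any string $z$, consider

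$$X_n=\sum_{x\in A_n,\ x\sqsupseteq y}H_x[z],\qquad Y_n=\lambda\big([A_n]\cap[z]\big).$$

By Eq. (16), the mean of $X_n$ is at most $\beta(w_n+o_n)[z]$. Its variance is at most

$$\sum_{x\text{ light}}\|H_x\|^2\le(N+\varepsilon)2^{-n/2}.$$

The mean of $Y_n$ tends to $\beta\lambda[z]$, and its variance is at most $2^{-n}$.

These variances are summable in $n$. So, with probability one, the deviations of $X_n$ and $Y_n$ from their means tend to zero for all of the countably many pairs $(y,z)$. Fix sets $A_n$ for which this happens. Then $1_{[A_n]\cap[y]}\to\beta1_{[y]}$ for each $y$.

Let $G_{n,y}$ be the maximum of the $H_x$ with $x\in A_n$ and $x\sqsupseteq y$, or zero if there are none. Then $G_{n,y}\le w_n$, $G_{n,y}[z]\le X_n$, and

$$u_n+G_{n,y}\vdash\tfrac L2\,1_{[A_n]\cap[y]}.$$

Pass to a subsequence along which $u_n$, $w_n$, $o_n$ and the $2^m$ functions $G_{n,y}$ converge, with limits $u$, $w$, $o$ and $G_y$. The measure $o$ need not have a density, but $u$, $w$ and $G_y$ lie in $\mathcal H(\varphi,B')$. From the bound on $X_n$ and from (iii),

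$$G_y\le\beta(w+o),\qquad u+G_y\vdash\tfrac{\beta L}2\,1_{[y]}.\tag{17}$$

Put $h=u+\max_yG_y\in\mathcal H$. By (i) and (ii), $h\vdash\beta L/2$. The upper bound in Eq. (17) is the same for all $y$. Partitioning the space according to which $G_y$ is largest shows that it also bounds $\max_yG_y$. Hence

$$\|h\|\le3\varepsilon+\beta(2M+\varepsilon)\le4\varepsilon+2\beta M.\qquad∎$$

## 5. Defeating a single oracle machine

Our oracles will have the form

$$Z(\mu)=\{(y,r):r\text{ rational},\ r<\mu[y]\},\qquad\mu\in\mathcal M.$$

Clearly $Z(\mu)$ computes $\mu[y]$ to any accuracy.

Let $\Gamma$ be an oracle machine that enumerates pairs $(x,q)$, with $x$ a string and $q$ rational. Let $O(x,q)$ be the set of $\mu$ such that $\Gamma$, with oracle $Z(\mu)$, enumerates $(x,q)$ by a finite computation in which no query $(y,r)$ has $r=\mu[y]$.

Each such computation is determined by finitely many strict inequalities $\mu[y]>r$ or $\mu[y]<r$. Thus $O(x,q)$ is open, and we can enumerate basic open sets whose union it is, uniformly in $x$ and $q$.

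**Definition:** The machine $\Gamma$ *describes* the scheme $S$ at $\mu$ if, for all $x$ and $q$,

$$\mu\in O(x,q)\iff S(x)<q.\tag{18}$$

In that case we write $S=S_\mu$. Given a goal $\psi$ and a rational $\gamma>0$, call $\mu$ *good* for $(\Gamma,\psi,\gamma)$ if $\Gamma$ describes a scheme at $\mu$ and $S_\mu(x)\ge\gamma2^{\psi(D(x))}$ for all $x$.

If all the numbers $\mu[y]$ are irrational, then every scheme computed by $Z(\mu)$ is described at $\mu$ by some machine.

For an integrable $h\ge0$ and $\delta>0$, put

$$V(h,\delta)=\{\mu\in\mathcal M:\ \mu\ge h,\ \|\mu-h\|\le\delta\}.$$

This set is nonempty and compact. Any open set containing $h$ contains $V(h,\delta)$ for small enough $\delta$. The general plan of building an oracle by successive additions of small weight is also that of [5] and [6].

**Theorem 5.** *Let $\varphi$ be a proper goal, and let $\psi$ be a goal such that $\psi-\varphi$ is unbounded above. Fix a machine $\Gamma$ and a rational $\gamma>0$. For every $h_0\in\mathcal H(\varphi)$ and $\delta_0>0$, there are $h\in\mathcal H(\varphi)$ and $\delta>0$ such that $V(h,\delta)\subseteq V(h_0,\delta_0)$ and no member of $V(h,\delta)$ is good for $(\Gamma,\psi,\gamma)$.*

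**Proof:** Suppose not. We shall obtain from $\Gamma$ a guarantee relation that contradicts Theorem 4.

Write $\mathcal H=\mathcal H(\varphi)$. Choose a rational $\varepsilon$ with $0<\varepsilon\le\delta_0/8$, and a step function $c$ with $\int|h_0-c|<\varepsilon$. Put

$$h_1=(h_0-c)^+,\qquad f=c+h_1=\max(h_0,c).$$

Then $h_1,f\in\mathcal H$, $\|h_1\|<\varepsilon$ and $\|f-h_0\|<\varepsilon$. We shall use the supposition in the following form:

$$\begin{gathered}\text{if }g\in\mathcal H,\ \|g\|<7\varepsilon,\text{ and }O\text{ is an open set containing }f+g,\\ \text{then }O\text{ contains a good }\mu\ge f+g.\end{gathered}\tag{19}$$

This holds because $V(f+g,\delta)\subseteq O\cap V(h_0,\delta_0)$ for small $\delta$.

*The guarantee relation.* For $h\in\mathcal H$, put

$$\sigma(h,x)=\inf\big\{S_\mu(x):\ \mu\text{ good},\ \mu\ge f+h,\ \|\mu\|<\|f\|+6\varepsilon\big\},\tag{20}$$

with $\inf\emptyset=\infty$. We claim that

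$$h_n\to h\text{ in }\mathcal H\quad\Longrightarrow\quad\limsup_n\sigma(h_n,x)\le\sigma(h,x).\tag{21}$$

To see this, let $q>\sigma(h,x)$ be rational. The open set

$$O=O(x,q)\cap\{\mu:\|\mu\|<\|f\|+6\varepsilon\}$$

contains a measure that is at least $f+h$. By density, it contains $f+h+e$ for some step function $e$. For large $n$ it then contains $f+h_n+e$, and in particular $\|h_n+e\|<6\varepsilon$. By Eq. (19), $O$ contains a good $\mu\ge f+h_n$. Thus $\sigma(h_n,x)<q$, which proves Eq. (21).

Define $h\vdash v$ to mean that $\sigma(h,x)\ge2^{\ell(x)}v[x]$ for all $x$. Equivalently, the measure of $S_\mu$ is at least $v$ for every $\mu$ occurring in Eq. (20). The second form gives (i) and (ii), and Eq. (21) gives (iii).

If $\|h\|<6\varepsilon$, then the set in Eq. (20) is nonempty by Eq. (19). Since the measure of a scheme has mass 1, we conclude that

$$\|h\|<6\varepsilon\ \text{ and }\ h\vdash v\quad\Longrightarrow\quad\|v\|\le1.\tag{22}$$

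*Verification of Eq. (7).* Choose an integer $B$ with $h_1\in\mathcal H(\varphi,B)$, and let

$$\mathcal P=\{h\in\mathcal H(\varphi,B):\|h\|\le\varepsilon\}.$$

Then $h_1\in\mathcal P$. Although $h_1$ need not be computable, $\mathcal P$ has a finite description. In the coordinates $h[x]$, it is the subset of the cube $[0,B]^{\{0,1\}^*}$ defined by a computable list of rational linear equations and non-strict inequalities. By compactness, if $\mathcal P$ is contained in an effectively open set, a finite search will verify this.

For $p=1,2,\dots$, let $d_p$ be the least $d$ with $\psi(d)\ge\varphi(d)+2p$. Put

$$j_p=d_p+p,\qquad L_p=\gamma2^{\psi(d_p)}.$$

These numbers are computable from $p$.

Let $A$ be a set of strings of a common length, with $\lambda[A]\le2^{-j_p}$. Call $A$ *$p$-exposed* if, for every $h\in\mathcal P$, there are an $x\in A$ and a step function $e$ such that

$$\|e\|<7\varepsilon,\qquad c+h+e\in O(x,L_p).\tag{23}$$

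The $h$ admitting such $x$ and $e$ form an effectively open set. So the $p$-exposed sets can be enumerated, uniformly in $p$.

We claim that no set is $p$-exposed when $p$ is large. If there is such a set, let $A$ be the first one enumerated, and let $n$ be the length of its strings. Then $1\le|A|\le2^{n-j_p}$. Each $x\in A$ is specified by a self-delimiting code for $p$, followed by an index of exactly $n-j_p$ bits. Hence

$$K(x)\le n-d_p-p+2\log p+O(1),$$

where the constant does not depend on $p$. For large $p$, it follows that $D(x)\ge d_p$ for all $x\in A$.

Now take $h=h_1$ in Eq. (23). We get $f+e\in O(x,L_p)$ for some $x\in A$ and some step function $e$ with $\|e\|<7\varepsilon$. By Eq. (19), $O(x,L_p)$ contains a good $\mu$. But then

$$S_\mu(x)<L_p\le\gamma2^{\psi(D(x))},$$

which contradicts goodness. This proves the claim.

Fix a large $p$ and a clopen set $E$ with $\lambda(E)\le2^{-j_p}$. For each large $n$, write $E=[A_n]$ with $A_n\subseteq\{0,1\}^n$. Since $A_n$ is not $p$-exposed, there is an $h^{(n)}\in\mathcal P$ such that

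$$c+h^{(n)}+e\notin O(x,L_p)\quad\text{for all }x\in A_n\tag{24}$$

and all step functions $e$ with $\|e\|<7\varepsilon$. Since $O(x,L_p)$ is open, Eq. (24) holds for all $e\in\mathcal M$ with $\|e\|<7\varepsilon$.

Let $\mu$ occur in Eq. (20) for $h=h^{(n)}$. The measure $e=\mu-c-h^{(n)}$ is nonnegative, and

$$\|e\|\le\|\mu-f\|+\|h_1\|<7\varepsilon.$$

By Eqs. (18) and (24), $S_\mu(x)\ge L_p$ for all $x\in A_n$. Averaging by means of Eq. (1), we obtain

$$\sigma(h^{(n)},z)\ge2^{\ell(z)}L_p\,\lambda(E\cap[z])\quad\text{whenever }\ell(z)\le n.$$

Let $h_E\in\mathcal P$ be the limit of a subsequence of the $h^{(n)}$. By Eq. (21), $h_E\vdash L_p1_E$. Thus Eq. (7) holds with $j=j_p$ and $L=L_p$, for every large $p$.

*The contradiction.* Since the increments of $\varphi$ are at most 1,

$$M=B2^{\varphi(j_p)}\le B2^{\varphi(d_p)+p}\le B2^{\psi(d_p)-p}=(B/\gamma)\,2^{-p}L_p.$$

Also $L_p\ge\gamma4^p$, so $\beta=4/L_p$ is at most 1 for large $p$. Theorem 4 gives an $h\in\mathcal H$ with

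$$h\vdash2,\qquad\|h\|\le4\varepsilon+8(B/\gamma)2^{-p}.$$

For large $p$, this contradicts Eq. (22). ∎

## 6. Achieving an arbitrary ideal of goals

**Theorem 6.** *A set $I$ of goals equals $I(Z)$ for some oracle $Z$ if and only if $I$ is an ideal. More precisely, for every ideal $I$ there are an oracle $Z$ and a scheme $S$ computed by $Z$ such that*

a) *$S$ meets every goal in $I$;*

b) *$S(\omega(n))\to\infty$ for every nonrandom $\omega$;*

c) *no scheme computed by $Z$ meets a goal outside $I$.*

**Proof:** We saw in Section 2 that $I(Z)$ is always an ideal. Given an ideal $I$, we construct a measure $\mu$ and take

$$Z=Z(\mu),\qquad S(x)=2^{\ell(x)}\mu[x]/\|\mu\|.\tag{25}$$

If $I$ contains a goal that is not proper, then $I$ contains all goals. In this case let $\mu$ have density $2^{D^*}$. By Eq. (2), $S(x)\ge\frac12\max_{y\sqsubseteq x}2^{D(y)}$. This gives a) and b), and c) is vacuous.

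Now suppose that all goals in $I$ are proper. The class $\mathcal H(I)=\bigcup_{\varphi\in I}\mathcal H(\varphi)$ is closed under sums, because $I$ is closed under maxima.

For $\varphi\in I$, put $t_\varphi=2^{\varphi(D^*)}$, which is defined almost everywhere. Both $\varphi(d)$ and $d-\varphi(d)$ are nondecreasing, so for every $d$,

$$t_\varphi\le2^{\varphi(d)}+2^{\varphi(d)-d}\,2^{D^*}.$$

With Eq. (2), this shows that $t_\varphi\in\mathcal H(\varphi,3)$. Also let $U_d=\{\omega:D^*(\omega)\ge d\}$. This set is open, contains all nonrandom sequences, and has measure at most $2^{1-d}$.

Starting from $h=1$ and $\delta=1$, we form a decreasing sequence of sets $V(h,\delta)$ with $h\in\mathcal H(I)$. The functions $h$ then increase. We carry out the following countably many tasks, one at each stage.

1) For each $\varphi\in I$, add to $h$ a positive multiple of $t_\varphi$ of mass at most $\delta/2$, and halve $\delta$.

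2) At infinitely many stages, add to $h$ an indicator $1_{U_d}$ of mass at most $\delta/2$, and halve $\delta$.

3) For each string $y$ and rational $r$, add to $h$ a constant in $[0,\delta/2]$ so that $h[y]\ne r$. Then replace $\delta$ by a positive number smaller than both $\delta/2$ and $|h[y]-r|$.

4) For each machine $\Gamma$, goal $\psi\notin I$ and rational $\gamma>0$, pass to a set $V(h,\delta)$ with no member good for $(\Gamma,\psi,\gamma)$.

Task 4 can be carried out by Theorem 5. Indeed, the current $h$ lies in $\mathcal H(\varphi)$ for some $\varphi\in I$, and $\psi-\varphi$ is unbounded above because $\psi\notin I$.

By compactness, some $\mu$ lies in all the sets $V(h,\delta)$. It satisfies $1\le\|\mu\|\le2$.

Since $t_\varphi\ge2^{\varphi(D(x))}$ almost everywhere on $[x]$, task 1 gives a).

By task 2, for each $k$ the measure $\mu$ dominates a sum of $k$ indicators of sets $U_d$. If $\omega$ is nonrandom, then $[\omega(n)]$ lies in all $k$ of these sets for large $n$, and so $S(\omega(n))\ge k/2$. This gives b).

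By task 3, all the numbers $\mu[y]$ are irrational. If $Z$ computed a scheme meeting some $\psi\notin I$, then $\mu$ would be good for some $(\Gamma,\psi,\gamma)$. Task 4 excludes this, which proves c). ∎

**Corollary 1:** *Let $\varphi$ and $\psi$ be goals. Every oracle that computes a scheme meeting $\varphi$ also computes a scheme meeting $\psi$ if and only if $\psi\le\varphi+O(1)$.*

**Proof:** If $\psi\le\varphi+O(1)$, the same scheme meets both. Otherwise apply Theorem 6 to the ideal of all goals bounded by $\varphi+O(1)$. ∎

**Corollary 2:** *A goal $\varphi$ can be met with an oracle that does not have PA degree if and only if $d-\varphi(d)$ is unbounded.*

**Proof:** Take $\psi(d)=d$ in Corollary 1 and use Theorem 1. ∎

**Example 1 (A Fixed Share):** For real $\theta\in[0,1]$, the goals bounded by $\theta d+O(1)$ form an ideal. For rational $\theta'\in[0,1]$, the corresponding oracle can meet the goal $\lfloor\theta'd\rfloor$ exactly when $\theta'\le\theta$. Thus every share of Cover's doublings is the threshold for some oracle. The oracle for $\theta=1/2$ guarantees $D/2-O(1)$ doublings, but no scheme it computes guarantees $D/2+\frac12\log(D+1)-O(1)$.

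**Example 2 (Almost Everything):** By Corollary 2, the goal $d-\lfloor\log\log(d+2)\rfloor$ can be met without a PA degree. Liu [6] suggested that the coding power of the universal martingale comes from its infinite variance. The present goal already forces unbounded moments of every order $s>1$ under fair coin tossing, because $D(0^n)=n-O(\log n)$ gives $2^{-n}S(0^n)^s\to\infty$. So, among goals, the need for a PA degree sets in only well after the variance has become infinite.

**Example 3 (Winning at No Computable Rate):** Let $I$ be the ideal of bounded goals. The oracle of Theorem 6 computes a scheme whose capital tends to infinity on every nonrandom sequence. Yet no scheme it computes satisfies $S(x)\ge\gamma2^{\alpha(D(x))}$ for all $x$, for any $\gamma>0$ and any computable, nondecreasing, unbounded $\alpha:\mathbb N\to\mathbb N$. For $\alpha$ dominates the unbounded goal defined by $\psi(0)=0$ and $\psi(d+1)=\min\{\psi(d)+1,\alpha(d+1)\}$.

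**Remark:** These lower bounds concern the worst case over all strings, as does Cover's guarantee. Every oracle of Theorem 6 satisfies the hypothesis of Theorem 2. So the obstacle to meeting a proper goal lies in strings whose deficiency is large but very small compared with their length. It does not affect exponential growth rates on ergodic sources. The construction is also not effective, and we claim no bound on the complexity of $Z$.

## 7. Conclusions

Cover's $D(x)$ doublings require exactly an oracle of PA degree. Giving up a bounded number of them saves nothing, while every goal that gives up an unbounded number is strictly easier. The same holds at each lower level: one goal can always be obtained from another by computation only if the other already implies it up to a constant factor in the capital. Thus two goals have the same computational difficulty exactly when they differ by a bounded number of doublings.
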